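# GIST in One Recursion: A Short Convergence Proof for Distributed GCN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolfe et al. state that a wide two-layer graph convolutional network (GCN) trained with `GIST` converges linearly, up to an error inversely proportional to its width. We give a short, self-contained proof from one exact recursion for the global residual, under weaker conditions on the width and the step size. The original statement does not say what the constant in its $O(\cdot)$ error term depends on. We obtain the stated rate and the stated dependence on every parameter displayed in that term, with a constant of order at most $t^2/\lambda_0^2$ after $t$ rounds, where $\lambda_0$ is the smallest kernel eigenvalue. Some such dependence is unavoidable: a separate counterexample on three nodes shows that the statement is false with a universal constant.

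## 1 Introduction

A network that is too wide for one device can be trained in pieces. Independent subnetwork training (Yuan et al., 2019) deals the hidden neurons out to several workers, lets each train its share alone, and then collects the neurons and deals again. `GIST` (Wolfe et al., 2021) applies this scheme to GCNs.

The difficulty in the analysis is that each new partition undoes the workers' progress: a freshly drawn sub-GCN fits the labels poorly even when the global model fits them well. The existing argument follows the *loss*. It must therefore show that the increase caused by partitioning nearly cancels the decrease caused by aggregation. It uses six lemmas and imports seven results from Liao and Kyrillidis (2022).

**This paper.** We follow the *residual vector*. The global residual is the average of the workers' residuals, and all workers apply nearly the same linear map. Averaging commutes with a linear map, so the cancellation is automatic. Our contributions are the following.

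- We prove the convergence theorem for `GIST` from two short lemmas and one induction. The only external result used is the Dvoretzky–Kiefer–Wolfowitz inequality.
- We weaken the conditions on the width and the step size, improve the contraction factor, and make the hidden constant explicit.
- We show that this constant cannot be universal. The convergence proof does not rely on this part.

## 2 What is being analyzed?

**Model.** Take a simple undirected graph with $n$ nodes, none isolated. Let $A$ be its adjacency matrix, $D$ its degree matrix, $X\in\mathbb R^{n\times d}$ the features and $y\in\mathbb R^n$ the labels. The aggregation matrix $\bar A=I+D^{-1/2}AD^{-1/2}$ satisfies $\|\bar A\|\le2$. Let $\hat X=\bar AX$ have rows $\hat x_i$. With $\sigma$ the ReLU, put

$$\phi(\theta)=\bar A\,\sigma(\hat X\theta),\qquad S(\theta)=\operatorname{diag}\big(\mathbf 1\{\langle\hat x_i,\theta\rangle\ge0\}\big),\qquad J(\theta)=\bar A\,S(\theta)\hat X .$$

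With $d_1$ hidden neurons and $m$ workers, the global output is $\frac1{m\sqrt{d_1}}\sum_ra_r\phi(\theta_r)$. The initial weights $\theta_{0,r}\sim\mathcal N(0,I_d)$ and the uniform signs $a_r$ are independent, and the signs are not trained.

**Training.** In round $t=0,\dots,T-1$, each neuron is assigned independently to a uniformly random worker. Worker $j$ receives a block $\mathcal B_t^j$ and takes $\zeta$ gradient steps. The blocks are disjoint, so one clock $s$ describes all workers. For $t\zeta\le s<(t+1)\zeta$,

$$e_s^j=\frac1{\sqrt{d_1}}\sum_{r\in\mathcal B_t^j}a_r\phi(\theta_{s,r})-y,\qquad \theta_{s+1,r}=\theta_{s,r}-\frac{\eta a_r}{\sqrt{d_1}}J(\theta_{s,r})^\top e_s^j\quad(r\in\mathcal B_t^j).\tag{1}$$

Let $e_s$ be the global output at step $s$ minus $y$, and let $\hat y(t)$ be the global output after $t$ rounds. Whatever the partition,

$$e_s=\frac1m\sum_{j=1}^me_s^j,\qquad e_{t\zeta}=\hat y(t)-y.\tag{2}$$

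**Kernel.** Let $G=\frac1m\mathbb E[J(\theta_{0,1})J(\theta_{0,1})^\top]$ and $\lambda_0=\lambda_{\min}(G)$. This is the kernel $G^\infty$ of Wolfe et al. Their displayed definition has an extra factor $1/d_1$, which we read as a misprint: their finite-width kernels have mean $G$ at initialization, and Liao and Kyrillidis use the present normalization.

## 3 Related Work

**Subnetwork training.** The closest results are those of Wolfe et al. (2021) and Liao and Kyrillidis (2022), who treat shallow networks with randomly masked neurons. Both use a tangent kernel restricted to a worker's neurons, and the averaging identity (2) underlies their loss decomposition. Shulgin and Richtárik (2023) study subnetwork training outside the kernel framework. All our references to Wolfe et al. concern the arXiv text. We have not compared the later journal version.

**Tangent kernel analysis.** The neural tangent kernel is due to Jacot et al. (2018). Controlling it by counting sign changes follows Du et al. (2019), and comparing the residual with a fixed linear iteration follows Arora et al. (2019). The exact one-step formula with a secant Jacobian appears in Oymak and Soltanolkotabi (2019). Related perturbation arguments were given for online SGD by Xu and Zhu (2021) and for federated learning by Huang et al. (2021). Our contribution is to apply these tools to the average (2) before taking any norm.

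## 4 Theoretical Results

**Assumption 1.** We have $\lambda_0>0$, and $\|\hat x_i\|\le1$ and $|y_i|\le C_y$ for all $i$.

The hypotheses of Wolfe et al. imply this assumption; see Appendix A.1. The constants $C,C_0,C_1$ depend only on $C_y$, and $C$ may change from line to line.

**Theorem 1.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and suppose that*

$$0<\eta\le\frac1{4n},\qquad d_1\ge C_0\frac{n^2\zeta^2T^2}{\delta\lambda_0^2}.$$

*Put $\ell=\min\{\eta\zeta,2/\lambda_0\}$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t\le T$,*

$$\|y-\hat y(t)\|^2\le\Big(1-\frac{\eta\lambda_0}2\Big)^{2\zeta t}\|y-\hat y(0)\|^2+W_t .$$

*The random variables $W_t\ge0$ vanish when $m=1$, and in general*

$$\mathbb EW_t\le C\min\Big\{\frac{\eta\zeta t}{\lambda_0},\frac1{\lambda_0^2}\Big\}\frac{n^3(1+n^2\ell^2t^2)}{d_1}.\tag{3}$$

The theorem of Wolfe et al. bounds an expectation "with probability $1-\delta$". We read this as an expectation restricted to an event of that probability. Below, $\|\cdot\|_{1,1}$ is the sum of the absolute values of the entries.

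**Corollary 2 (Theorem 1 of Wolfe et al., with an explicit constant).** *Let Assumption 1 hold, let $\gamma,\delta\in(0,1)$, and suppose that*

$$d_1=\Omega\Big(\frac{n^3\zeta^2T^2}{\delta^2\gamma(1-\gamma)^2\lambda_0^4}\Big(n+\frac d{m^2}\|\bar A^2\|_{1,1}\Big)\Big),\qquad\eta=O\Big(\frac{\lambda_0}{n^2\|A^2\|_{1,1}}\Big),\tag{4}$$

*with a sufficiently large and a sufficiently small constant, respectively. Then $\mathbb P(\mathcal E)\ge1-\delta$, and for all $t\le T$,*

$$\begin{aligned}\mathbb E\big[\mathbf 1_{\mathcal E}\|y-\hat y(t)\|^2\big]\le{}&\Big(\gamma+(1-\gamma)\big(1-\tfrac{\eta\lambda_0}2\big)^\zeta\Big)^t\,\mathbb E\|y-\hat y(0)\|^2\\&+\Lambda\,\frac{(m-1)^2\zeta\|\bar A^2\|_{1,1}nd}{\gamma m^2d_1},\end{aligned}\tag{5}$$

*where $\Lambda=Ct^2\min\{\zeta,\lambda_0^{-2}\}$. For $\delta\le\frac12$, the bound also holds with both expectations conditioned on $\mathcal E$.*

The complete proof is in Appendix A. It has three steps.

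1. Each local step multiplies a worker's residual by a matrix close to $I-\eta G$. Averaging gives a recursion for $e_s$ that also holds across synchronizations.
2. While these matrices stay close, the local residuals have size $O(\sqrt n)$. They never need to be small.
3. Bounded residuals move the weights little, so the matrices do stay close.

The next result, proved in Appendix B, explains why $\Lambda$ appears.

**Theorem 3.** *Fix any $c_0>0$. There is a sequence of instances satisfying the graph and data hypotheses of Wolfe et al., with*

$$n=d=3,\quad m=2,\quad\zeta=1,\quad\gamma=\tfrac12,\quad\eta=c_0\lambda_0,\quad T\ge\lambda_0^{-2}\to\infty,$$

*in which $d_1$ exceeds the width in (4) by a factor tending to infinity. In each instance there is a $t\le T$ at which (5) with $\Lambda=T^{0.9}$ fails for every event of probability at least $1-\delta$.*

**Discussion.** *We do not prove (5) with a universal constant, because that statement is false.* By Theorem 3, the constant must depend on at least one of $T$ and $\lambda_0$. Ours is at most $CT^2/\lambda_0^2$. It is also at most $C\zeta T^2$, so it is independent of the graph and the features once $T$ and $\zeta$ are fixed, as they are in the original full statement. We do not settle whether a constant depending on $\lambda_0$ but not on $T$ suffices.

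The original argument does not settle this either. The proof of its Lemma 5 discards cross terms on the ground that $a_ra_{r'}$ has mean zero, but these terms also contain trained weights, which depend on the signs.

The dependence on $t$ is mild over the useful range of training. At $t=\lceil\log d_1/(\eta\zeta\lambda_0)\rceil$, the geometric factor in Theorem 1 is at most $1/d_1$. If $T$ reaches this value, the expected error on $\mathcal E$ at that round is $O\big(n^5\log^2d_1/(\lambda_0^4d_1)\big)$.

## 5 Conclusion

At large width, all `GIST` workers run nearly the same linear iteration, so their average runs it too. This observation gives the convergence theorem without any comparison of losses before and after synchronization. The best dependence of the error term on $T$ and $\lambda_0$ remains to be determined.

## A Proof of Convergence

In the appendices, $N=d_1$ and $\|Z\|_{L^k}=(\mathbb E\|Z\|^k)^{1/k}$.

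### A.1 Properties of the Input

Wolfe et al. assume that all degrees lie in $[(1-\epsilon)^2p,(1+\epsilon)^2p]$ and that $\|x_i\|\le\frac{1-\epsilon}2$. Each row of $\bar A$ then sums to at most $1+\frac{1+\epsilon}{1-\epsilon}=\frac2{1-\epsilon}$, so $\|\hat x_i\|\le1$. They also assume bounded labels, and their width condition requires $\lambda_0>0$. Hence Assumption 1 holds.

Under Assumption 1, $\|J(\theta)\|_F\le2\sqrt n$ and $\phi$ is $2\sqrt n$-Lipschitz. Thus $\operatorname{tr}G\le4n$ and $\lambda_0\le4$. For $\eta\le1/(4n)$ we get $\|I-\eta G\|=1-\eta\lambda_0$.

### A.2 Local Steps and New Partitions

Define

$$b_s=\max_j\|e_s^j\|,\qquad R_s=2\eta\sqrt{n/N}\sum_{k<s}b_k .$$

By (1), every neuron stays within distance $R_s$ of its initial value up to step $s$. The following two lemmas are proved in Appendix A.4.

**Lemma 1.** *Step $s$, in round $t$, takes the residual of worker $j$ from $e_s^j$ to $(I-\eta G_s^j)e_s^j$, where the matrix $G_s^j$ does not depend on later partitions. Moreover,*

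$$\varepsilon_s:=\max_j\|G_s^j-G\|\le\Delta_t+8nR_{s+1}$$

*for a random variable $\Delta_t\ge0$ with $\|\Delta_t\|_{L^4}\le Cn/\sqrt N$.*

**Lemma 2.** *We have $\|e_0\|_{L^4}\le C_1\sqrt n$. If $s=t\zeta$ and $\chi$ is an indicator determined before the partition of round $t$ is drawn, then*

$$\big\|\chi\max_j\|e_s^j-e_s\|\big\|_{L^4}\le C_1\sqrt n\,\big(1+\|\chi R_s\|_{L^4}\big).$$

### A.3 Convergence of the Global Model

*Proof of Theorem 1.* Average Lemma 1 over the workers. Since (2) holds for every partition, at every step we have

$$e_{s+1}=(I-\eta G)e_s+\frac\eta m\sum_j(G-G_s^j)e_s^j,\tag{6}$$

and hence

$$\|e_{s+1}\|\le(1-\eta\lambda_0)\|e_s\|+\eta\varepsilon_sb_s.\tag{7}$$

Let $\chi_s$ indicate that $\varepsilon_k\le\lambda_0/2$ for all $k<s$, and set $\mathcal E=\{\chi_{T\zeta}=1\}$. When $\chi_{s+1}=1$, step $s$ contracts every local residual:

$$\|I-\eta G_s^j\|\le\rho:=1-\eta\lambda_0/2.\tag{8}$$

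**The local residuals stay bounded.** Put $B=6C_1\sqrt n$. We show by induction that $\|\chi_{t\zeta}b_{t\zeta}\|_{L^4}\le B$ for all $t<T$.

Suppose this holds for the rounds before $t$. By (8), $\|\chi_sb_s\|_{L^4}\le B\rho^{\,s\bmod\zeta}$ for $s<t\zeta$. Since $\eta\sum_{k<\zeta}\rho^k\le\ell$,

$$\bar R_t:=2\eta\sqrt{n/N}\sum_{s<t\zeta}\chi_sb_s\qquad\text{satisfies}\qquad\|\bar R_t\|_{L^4}\le\frac{Cn\ell t}{\sqrt N}\le1.\tag{9}$$

The last inequality uses $n\ell\le\zeta$ and the width condition. Multiplying (7) by $\chi_{s+1}$ gives, for $s<t\zeta$,

$$\|\chi_{s+1}e_{s+1}\|_{L^4}\le(1-\eta\lambda_0)\|\chi_se_s\|_{L^4}+\eta\lambda_0B/2 .$$

Therefore $\|\chi_{t\zeta}e_{t\zeta}\|_{L^4}\le C_1\sqrt n+B/2$. As $\chi_{t\zeta}R_{t\zeta}\le\bar R_t$, Lemma 2 yields

$$\|\chi_{t\zeta}b_{t\zeta}\|_{L^4}\le C_1\sqrt n+B/2+2C_1\sqrt n=B .$$

This argument includes the base case $t=0$, so the induction is complete. In particular, (9) holds for all $t\le T$.

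**The event $\mathcal E$ is likely.** Lemma 1 gives

$$\chi_s\varepsilon_s\le\Delta_{\lfloor s/\zeta\rfloor}+8n\bar R_t\qquad(s<t\zeta).\tag{10}$$

If $\mathcal E$ fails, the first $s$ with $\varepsilon_s>\lambda_0/2$ has $\chi_s=1$. Markov's inequality and $\max_t\Delta_t^2\le\sum_t\Delta_t^2$ now give

$$\mathbb P(\mathcal E^c)\le\frac4{\lambda_0^2}\,\mathbb E\Big(\max_{t<T}\Delta_t+8n\bar R_T\Big)^2\le\frac{Cn^2(T+n^2\ell^2T^2)}{\lambda_0^2N}\le\delta .$$

**The error bound.** For $m=1$, (8) proves the theorem with $W_t=0$. In general, (7) and convexity of the square give

$$\|e_{s+1}\|^2\le(1-\eta\lambda_0)\|e_s\|^2+\frac\eta{\lambda_0}\varepsilon_s^2b_s^2 .$$

Since $1-\eta\lambda_0\le\rho^2$, the claimed inequality holds on $\mathcal E$ with

$$W_t=\frac\eta{\lambda_0}\sum_{s<t\zeta}(1-\eta\lambda_0)^{t\zeta-1-s}\chi_s\varepsilon_s^2b_s^2 .$$

By Cauchy–Schwarz, (9) and (10),

$$\mathbb E[\chi_s\varepsilon_s^2b_s^2]\le B^2\|\chi_s\varepsilon_s\|_{L^4}^2\le Cn^3(1+n^2\ell^2t^2)/N\qquad(s<t\zeta).\tag{11}$$

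The geometric weights sum to at most $\min\{\zeta t,1/(\eta\lambda_0)\}$, which proves (3). ∎

*Proof of Corollary 2.* Both $\|A^2\|_{1,1}$ and $\|\bar A^2\|_{1,1}$ are at least $n$, and $\lambda_0\le4$. So (4) implies $\eta\le\lambda_0/(16n^3)$ and the hypotheses of Theorem 1. Then $\ell^2\le\eta\zeta\ell\le\zeta n^{-3}\min\{\zeta\lambda_0^2,1\}$, and (3) gives

$$\mathbb EW_t\le\frac CN\Big(\frac{\eta\zeta tn^3}{\lambda_0}+\frac{n^5\ell^2t^2}{\lambda_0^2}\Big)\le Ct^2\min\{\zeta,\lambda_0^{-2}\}\,\frac{\zeta n^2}N .$$

For $m\ge2$ we have $n^2\le4(m-1)^2\|\bar A^2\|_{1,1}nd/(\gamma m^2)$, and for $m=1$ we have $W_t=0$. Also $\rho^{2\zeta}\le\gamma+(1-\gamma)\rho^\zeta$. Taking expectations over $\mathcal E$ in Theorem 1 proves (5). The conditional version follows from $\mathbb E[W_t\mid\mathcal E]\le2\,\mathbb EW_t$. ∎

### A.4 Proof of Lemmas

Independent random vectors $Z_r$ in a Euclidean space satisfy

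$$\Big\|\sum_r(Z_r-\mathbb EZ_r)\Big\|_{L^4}\le3\Big(\sum_r\|Z_r\|_{L^4}^2\Big)^{1/2}.\tag{12}$$

To see this, put $Y_r=Z_r-\mathbb EZ_r$ and expand $\mathbb E\|\sum_rY_r\|^4$. Terms in which some index occurs exactly once vanish. The rest total at most $3(\sum_r\|Y_r\|_{L^4}^2)^2$, and $\|Y_r\|_{L^4}\le2\|Z_r\|_{L^4}$.

We also use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). If $\kappa$ is the supremum distance between a distribution function and the empirical distribution function of $N$ independent samples from it, then $\mathbb P(\kappa>u)\le2e^{-2Nu^2}$. In particular, $\|\kappa\|_{L^4}\le C/\sqrt N$.

*Proof of Lemma 1.* For real $w,w'$ we can write $\sigma(w')-\sigma(w)=c\,(w'-w)$ with $c\in[0,1]$, taking $c=\mathbf 1\{w\ge0\}$ when $w=w'$. Let $\tilde S_r$ be the diagonal matrix of these slopes between $\hat X\theta_{s,r}$ and $\hat X\theta_{s+1,r}$. By (1), the first claim holds exactly with

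$$G_s^j=\frac1N\sum_{r\in\mathcal B_t^j}\bar A\,\tilde S_r\hat X\hat X^\top S(\theta_{s,r})\,\bar A .$$

We compare this matrix with $K_t^j=\frac1N\sum_{r\in\mathcal B_t^j}J(\theta_{0,r})J(\theta_{0,r})^\top$, whose mean is $G$. The $m$-tuple $(K_t^j)_j$ is a sum of $N$ independent tuples. Each has only one nonzero component, of Frobenius norm at most $4n/N$. So (12) gives

$$\big\|\max_j\|K_t^j-G\|\big\|_{L^4}\le12n/\sqrt N .$$

Since $\lambda_0>0$, no $\hat x_i$ is zero. For fixed $i$, the variables $g_{ir}=\langle\hat x_i,\theta_{0,r}\rangle/\|\hat x_i\|$ are independent standard Gaussians. Let $\kappa_i$ be the supremum distance for this sample. For all $R\ge0$ simultaneously, the fraction of neurons with $|g_{ir}|\le R$ is at most $R+2\kappa_i$.

If $|g_{ir}|>R_{s+1}$, the $i$th diagonal entries of $\tilde S_r$, $S(\theta_{s,r})$ and $S(\theta_{0,r})$ agree. Hence $G_s^j-K_t^j=\bar AM\bar A$ with $|M_{ii'}|\le2(R_{s+1}+\kappa_i+\kappa_{i'})$. It follows that

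$$\|G_s^j-K_t^j\|\le4\|M\|_F\le8nR_{s+1}+16\Big(n\sum_i\kappa_i^2\Big)^{1/2}.$$

The last term has $L^4$ norm at most $Cn/\sqrt N$. Take $\Delta_t$ to be its sum with $\max_j\|K_t^j-G\|$. ∎

*Proof of Lemma 2.* From $\|\phi(\theta)\|^2\le4\sum_i\langle\hat x_i,\theta\rangle^2$ we get $\|\phi(\theta_{0,r})\|_{L^4}\le C\sqrt n$. The vectors $a_r\phi(\theta_{0,r})$ are independent and centered, so (12) and $\|y\|\le C_y\sqrt n$ give the bound on $e_0$. By the triangle inequality in $L^2$, the quantity $\Phi=(\frac1N\sum_r\|\phi(\theta_{0,r})\|^2)^{1/2}$ also satisfies $\|\Phi\|_{L^4}\le C\sqrt n$.

Now condition on everything before the partition of round $t$. The tuple $(e_s^j+y)_j$ is a sum of independent tuples of norms $\|\phi(\theta_{s,r})\|/\sqrt N$, and each $e_s^j$ has mean $e_s$. By (12), the conditional $L^4$ norm of $\max_j\|e_s^j-e_s\|$ is at most

$$3\Big(\frac1N\sum_r\|\phi(\theta_{s,r})\|^2\Big)^{1/2}\le3\Phi+6\sqrt n\,R_s .$$

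Multiply by $\chi$ and take $L^4$ norms. ∎

## B The Constant Cannot Be Universal

This appendix proves Theorem 3. In the example, fitting the labels drives many neurons onto a kink of the ReLU. Later partitions shake them loose, which disturbs the output in the direction that training corrects most slowly.

We use Burkholder's inequality (Burkholder, 1973) in the following form: real martingale differences $V_s$ satisfy

$$\Big\|\max_u\Big|\sum_{s<u}V_s\Big|\Big\|_{L^k}\le C_k\Big(\sum_s\|V_s\|_{L^k}^2\Big)^{1/2}\qquad(k\ge2).$$

The instances are indexed by $\alpha\downarrow0$. Implicit constants may depend on $c_0$, and "whp" means with probability tending to one.

### B.1 The Instance

Take the triangle, so that $\bar A=\frac12(I+\mathbf 1\mathbf 1^\top)$. With $\beta=1/10$ and $\nu=\cos\alpha$, set

$$\hat x_{1,2}=\beta\big(\cos\tfrac\alpha2,\pm\sin\tfrac\alpha2,0\big),\qquad\hat x_3=\beta(0,0,1),\qquad y=(1,-1,0).$$

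The rows of $X=(2I-\frac12\mathbf 1\mathbf 1^\top)\hat X$ are linearly independent and have norm at most $1/4$. So the graph and data hypotheses of Wolfe et al. hold with $p=2$ and $\epsilon=1/2$. The kernel is

$$G=\frac{\beta^2}4\,\bar A\begin{pmatrix}1&\nu(1-\alpha/\pi)&0\\\nu(1-\alpha/\pi)&1&0\\0&0&1\end{pmatrix}\bar A .$$

As $\bar Ay=y/2$, the vector $y$ is an eigenvector of $G$ with eigenvalue $\lambda_0\asymp\alpha$. The other eigenvalues are of order one. Choose

$$h=\alpha^{-1/100},\quad\tau=\lceil h^2/\eta^2\rceil,\quad T=\lceil h^6/\eta^2\rceil,\quad\delta=T^{-2},\quad N=\lceil\alpha^{-20}\rceil .$$

The width in (4) is of order $T^6\alpha^{-4}=o(N)$. Thus Appendix A applies, and its event $\mathcal E$ holds whp.

### B.2 Motion of a Single Neuron

**The residual it sees.** Let $\xi_{s,r}=\pm1$ record which worker holds neuron $r$ at step $s$. That worker's residual is $e_s+\xi_{s,r}u_s$, where

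$$u_s=\frac1{2\sqrt N}\sum_{r'}\xi_{s,r'}a_{r'}\phi(\theta_{s,r'}).$$

We approximate $u_s$ by

$$U_{s,r}=\frac1{2\sqrt N}\sum_{r'\ne r}\xi_{s,r'}a_{r'}\phi(\theta_{0,r'}),$$

and collect three estimates.

- By (6) and (11), $\|\chi_s(e_s-(I-\eta G)^se_0)\|_{L^2}\lesssim T/\sqrt N$.
- By (9) and a conditional application of (12), replacing the weights in $\chi_su_s$ by their initial values changes it by $O(T/\sqrt N)$ in $L^2$. Whp, deleting any one summand then changes it by $O(\log N/\sqrt N)$.
- Write $e_0=-\omega y+e^\perp$ with $e^\perp\perp y$. Since $\mathbb E\langle y,\hat y(0)\rangle^2\lesssim\alpha^2$, whp $\omega\in[\frac12,2]$. Also $\eta\sum_s\|(I-\eta G)^se^\perp\|\lesssim\|e_0\|$, which has bounded mean.

Since $T^2/\sqrt N\to0$ and $h\to\infty$, Markov's inequality shows that whp

$$e_s+\xi_{s,r}u_s=-\omega(1-\eta\lambda_0)^sy+\xi_{s,r}U_{s,r}+z_{s,r},\qquad\max_r\ \eta\sum_{s<T}\|z_{s,r}\|\le h.\tag{13}$$

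**Coordinates.** Fix $r$. Let $(i,i')=(1,2)$ if $a_r=1$, and $(i,i')=(2,1)$ otherwise. Suppressing $r$, put

$$P_s=\sqrt N\langle\hat x_i,\theta_{s,r}\rangle,\quad Q_s=\sqrt N\langle\hat x_{i'},\theta_{s,r}\rangle,\quad p_s=\mathbf 1\{P_s\ge0\},\quad q_s=\mathbf 1\{Q_s\ge0\}.$$

Substituting (13) into (1) gives

$$\begin{aligned}P_{s+1}-P_s&=\mu_s(p_s-\nu q_s)+V_s+O(\eta\|z_{s,r}\|),\\Q_{s+1}-Q_s&=\mu_s(\nu-q_s)+V_s'+O(\eta\|z_{s,r}\|)\qquad\text{if }p_s=1,\end{aligned}\tag{14}$$

where $\mu_s=\frac12\eta\beta^2\omega(1-\eta\lambda_0)^s$ and

$$\begin{aligned}V_s&=-\eta\beta^2a_r\xi_{s,r}\big[p_s(\bar AU_{s,r})_i+\nu q_s(\bar AU_{s,r})_{i'}\big],\\V_s'&=-\eta\beta^2a_r\xi_{s,r}\big[\nu(\bar AU_{s,r})_i+q_s(\bar AU_{s,r})_{i'}\big].\end{aligned}$$

Since $\eta\lambda_0\tau\asymp h^2$, for $\omega\in[\frac12,2]$ we have $\sum_{s\ge\tau}\mu_s=o(1)$ and $\nu\sum_{s<\tau}\mu_s\ge c_1/\alpha$, with a constant $c_1>0$.

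**Noise.** Whp the initialization is *typical*, meaning that $\Phi\lesssim1$ and $\frac1N\sum_{r'\ne r}\sigma(\langle\hat x_i,\theta_{0,r'}\rangle)^2\gtrsim1$ for all $i,r$. Condition on a typical initialization.

Then $V_s$ and $V_s'$ are martingale differences. Their $L^k$ norms are $O_k(\eta)$, by Burkholder's inequality applied to the coordinates of $U_{s,r}$. The conditional variance of $V_s'$ is $\gtrsim\eta^2$, because $\bar A\phi(\theta)\ge\sigma(\hat X\theta)\ge0$ entrywise.

Apply Burkholder's inequality with $k=3000$, then Markov's inequality, then a union bound over $r$. Since $Nh^{-k}\to0$, the following hold whp for all neurons:

- the sums of $V_s$ and of $p_sV_s$ over subintervals of $[0,T)$ are $O(h^4)$;
- the sums of $V_s'$ over subintervals of $[0,\tau)$ are $O(h^2)$.

**One kink repels.** The drift of $P_s$ in (14) never points toward zero. So whp, no neuron with $|P_0|>h^5$ changes the sign of $P_s$ up to time $T$. Whp there are only $O(h^5\sqrt N)$ other neurons.

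**The other kink attracts.** Let

$$\mathcal I=\{r:\ P_0>h^5,\ -c_1/\alpha\le Q_0<0\}.$$

We have $Q_0\sim\mathcal N(0,\beta^2N)$, and given $Q_0$, we have $P_0\sim\mathcal N(\nu Q_0,\beta^2N\sin^2\alpha)$. So $|\mathcal I|$ is binomial with mean $\asymp\sqrt N/\alpha$, and whp it has that order. For $r\in\mathcal I$, the drift of $Q_s$ points toward zero. We claim that whp

$$|Q_\tau|=O(h^2)\qquad\text{for all }r\in\mathcal I.\tag{15}$$

If $Q_s$ stays negative through time $\tau$, then $Q_\tau\ge Q_0+c_1/\alpha-O(h^2)\ge-O(h^2)$. Otherwise, sum (14) from the last step before $\tau$ at which $Q_s$ changes side. The drift of that step is $O(\eta)$, all later drifts point toward zero, and the remaining terms total $O(h^2)$. This proves (15).

### B.3 Effect on the Output

*Proof of Theorem 3.* All sums over $s$ now run over $\tau\le s<T$. As in Tanaka's formula for local time, define

$$L_r(P)=\sigma(P_T)-\sigma(P_\tau)-\sum_sp_s(P_{s+1}-P_s),$$

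and define $L_r(Q)$ in the same way. Both are nonnegative because $\sigma$ is convex.

If $P_s$ keeps its sign, then $L_r(P)=0$. In any case, (14) gives $L_r(P)=O(h^4)$ whp, uniformly in $r$. Thus $\sum_rL_r(P)\lesssim h^9\sqrt N$ whp.

For $r\in\mathcal I$, the identity $2\sigma(x)=|x|+x$, together with (14) and (15), gives whp

$$2L_r(Q)=Y_r+O(h^2),\qquad Y_r=\Big|\sum_sV_s'\Big|-\sum_s(2q_s-1)V_s' .$$

Condition on a typical initialization with $\mathcal I\neq\emptyset$. The first sum in $Y_r$ has second moment $\asymp h^6$ and fourth moment $O(h^{12})$. By Hölder's inequality, its absolute value has mean $\gtrsim h^3$. The second sum has mean zero and second moment $O(h^6)$.

The average $Y$ of the $Y_r$ over $\mathcal I$ therefore has $\mathbb EY\gtrsim h^3$ and $\mathbb EY^2\lesssim h^6$. By Cauchy–Schwarz, $\mathbb P(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\,\mathbb EY^2)\gtrsim1$. Hence, with probability bounded away from zero,

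$$\frac1{\sqrt N}\sum_r\big(L_r(Q)-L_r(P)\big)\gtrsim\frac{h^3}\alpha.\tag{16}$$

Next, $4N\langle y,e_s+y\rangle=\sum_r(\sigma(P_s)-\sigma(Q_s))$. By (1), the left side of (16) therefore equals

$$4\sqrt N\langle y,e_\tau-e_T\rangle-\frac\eta{\sqrt N}\sum_s\sum_r\langle w_{s,r},\,e_s+\xi_{s,r}u_s\rangle,\tag{17}$$

where $w_{s,r}=a_rJ(\theta_{s,r})(p_s\hat x_i-q_s\hat x_{i'})$ satisfies $\|w_{s,r}\|\lesssim\alpha+\mathbf 1\{p_s\ne q_s\}$.

Initially, $p_0\ne q_0$ with probability $\alpha/\pi$. By (9), $R_T\le\alpha$ whp. The count of sign changes in the proof of Lemma 1 then shows that whp, for all $s$,

$$\sum_r\big(\|w_{s,r}\|+\|w_{s,r}\|^2\big)\lesssim\alpha N.\tag{18}$$

So the terms of the double sum in (17) that contain $e_s$ total $O(\eta\alpha\sqrt N\sum_s\|e_s\|)$.

For the terms containing $u_s$, restrict to the event that $\chi_s=1$ and (18) holds at step $s$. This event is determined before the signs $\xi_{s,r}$ are drawn. On it, $N^{-1/2}\sum_r\xi_{s,r}w_{s,r}$ has $L^2$ norm $O(\sqrt\alpha)$, and $\|u_s\|\le b_s$ has $L^2$ norm $O(1)$. The restricted terms thus have total $L^1$ norm $O(\eta T\sqrt\alpha)=o(1/\alpha)$. So whp the terms containing $u_s$ contribute at most $1/\alpha$.

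Comparing (16) with (17), we find that with probability bounded away from zero, $\mathcal E$ holds and

$$\|e_\tau\|+\|e_T\|+\eta\alpha\sum_s\|e_s\|\gtrsim\frac{h^3}{\alpha\sqrt N}.$$

The coefficients on the left sum to $O(h^6)$. So some deterministic $t\in[\tau,T]$ satisfies

$$\mathbb E[\mathbf 1_{\mathcal E}\|e_t\|]\gtrsim\frac1{h^3\alpha\sqrt N}.$$

At this $t$, the geometric terms in Theorem 1 and in (5) have expectation $e^{-\Omega(h^2)}=o(1/N)$. Theorem 1 therefore gives $\|\mathbf 1_{\mathcal E}e_t\|_{L^2}\lesssim T/\sqrt N$. By Cauchy–Schwarz, discarding an event of probability at most $\delta=T^{-2}$ lowers the last expectation by only $O(1/\sqrt N)$. Every event $\mathcal E'$ of probability at least $1-\delta$ thus satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal E'}\|y-\hat y(t)\|^2\big]\gtrsim\frac1{h^6\alpha^2N}=\frac{\alpha^{-1.94}}N .$$

With $\Lambda=T^{0.9}$, the right side of (5) is $O(\alpha^{-1.854}/N)$. Hence (5) fails for all sufficiently small $\alpha$. ∎
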